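# Learning Threshold Nets under Mirror Symmetry and under Approximate Inversion Symmetry

Claude

*Autonomous unpublished manuscript*

Baum (1990) showed that nets with two hidden units of zero threshold can be learned from examples when the input distribution satisfies $D(x)=D(-x)$. He asked whether larger nets can be learned under some restriction on the distribution, and whether his symmetry may be slightly violated. We prove a theorem on each question, for inputs with $n$ coordinates of $a$ bits. First, suppose that changing the sign of one coordinate changes the probability of an input by a factor of at most $\alpha$. Then any Boolean function of $k$ linear threshold units, with arbitrary weights and thresholds, can be learned from examples to error $\epsilon$ in time $\exp(\mathrm{poly}(k,\alpha,\log(na/\epsilon)))$. No margin is assumed, and the magnitudes of the coordinates may have any joint distribution. Second, suppose that a polynomial time algorithm learns Baum's nets whenever $D$ is within some fixed positive total variation distance of its inversion. Then intersections of two half spaces can be learned under every distribution, in polynomial time with advice of polynomial length. In this sense the robustness question is equivalent to the distribution independent problem, which remains open.

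## 1 Introduction

A single linear threshold unit can be learned under any distribution by linear programming. With two hidden units, a negative example no longer tells us which unit rejected it, and no polynomial time algorithm is known. Alman, Patel, and Servedio (2026) learn any function of $k$ half spaces in time $2^{\sqrt n(\log n)^{O(k)}}$, and Lu (2026) learns an intersection of two in time $2^{O(\sqrt n)}$. For fixed $k$, time $n^{O(\log n)}$ suffices if the inputs are Boolean and the weights are polynomially bounded integers (Klivans, O'Donnell, and Servedio 2004). That method represents the target as the sign of a low degree polynomial, and Sherstov (2013) showed that for general weights the degree must be $\Omega(n)$.

More is known when the distribution is restricted. Under the uniform distribution on $\{\pm1\}^n$, time $n^{O(k^2/\epsilon^2)}$ suffices (Klivans et al. 2004), and bounds of this type hold for product distributions (Blais, O'Donnell, and Wimmer 2010). They give nothing at $\epsilon=1/n$. There are efficient algorithms for log-concave distributions (Vempala 2010; Diakonikolas, Kane, and Ma 2026). Chandrasekaran et al. (2024) treat distributions with light tails whose one dimensional projections have bounded density.

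The algorithm of Baum (1990) assumes nothing about independence, tails, or densities. It needs only *inversion symmetry*, $D(x)=D(-x)$, and it learns two units of zero threshold in polynomial time. We ask how far symmetry alone can take us.

Inversion symmetry cannot handle a third unit unless the general problem is solved. Given examples $x$ for two arbitrary half spaces, form $\pm(1,x)$ with a random sign, and let a third unit reject inputs whose first coordinate is negative. For larger nets we therefore replace the reflection through the origin by the reflections in the coordinate planes. Let $x^{(i)}$ be $x$ with its $i$th coordinate negated. Call $D$ **$\alpha$-mirror symmetric** if

$$D(x)\le\alpha\,D(x^{(i)})\qquad\text{for all }x\text{ and }i.$$

On the Boolean cube this is the local smoothness of Awasthi, Feldman, and Kanade (2013), who studied learning with queries. The class contains:

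- every unconditional distribution, that is, uniform signs attached to an arbitrary random vector of magnitudes ($\alpha=1$);
- any distribution whose signs are then flipped independently with probability $\rho\le1/2$ ($\alpha=(1-\rho)/\rho$);
- every Ising model in which the couplings and field at each site have total absolute value at most $\lambda$, with no high temperature condition ($\alpha=e^{2\lambda}$);
- arbitrary mixtures of these.

Our first result, Theorem 1, is that any function of $k$ threshold units on $a$-bit inputs can be PAC learned (Valiant 1984) under every such distribution, from examples only, in time

$$\exp\!\Big(O\big(k^3\log(2k)\cdot\alpha^4\log^4(4k/\epsilon)\cdot\log^2(2na)\big)\Big)$$

for constant confidence. This is quasipolynomial in $n$, $a$, and $1/\epsilon$, even for polylogarithmic $k$ and $\alpha$. To our knowledge, the best earlier bounds covering this class were the distribution independent ones above, even for $\alpha=1$ and two units with nonzero thresholds. The hypothesis we output is not a threshold net.

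Our second result concerns robustness. Baum's method survives if inversion changes probabilities by a bounded factor (see Klivans, Long, and Tang 2009). Suppose instead that a small fraction of the probability has no symmetric partner. Theorem 2 shows that a polynomial time algorithm tolerating any fixed positive fraction would give a polynomial time algorithm, with advice, for all distributions. The proof uses no cryptographic assumption, and it applies to intersections of any fixed number $k\ge2$ of half spaces.

## 2 Preparatory Remarks on Boosting and Margins

Like Baum, we take the inputs to lie on a lattice, which we scale to

$$X=\{x\in\mathbb Z^n:|x_i|\le2^a\},\qquad a\ge1.$$

A *net with $k$ hidden units* is a function $f=g(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_k)$, where each $p_j$ is affine and $g:\{\pm1\}^k\to\{\pm1\}$ is arbitrary. Thus any circuit may follow the first layer. By linear programming and Cramer's rule, we may assume that each $p_j$ is nowhere zero on $X$ and has integer coefficients of magnitude at most $2^b$, for a known $b=O(n(a+\log2n))$.

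We write $\langle\cdot\rangle$ for the average over a sample $S$ of $T$ examples. A *weighting* is a function $\mu:S\to[0,1]$ with $\langle\mu\rangle\ge\epsilon/2$. The first lemma is a standard form of boosting (compare Impagliazzo 1995).

**Lemma 1.** *Suppose that for every weighting $\mu$ we can find $h:X\to[-1,1]$, described by at most $d$ bits in a fixed encoding, with $\langle\mu fh\rangle\ge\gamma$. Then at most $\gamma^{-2}$ such steps give a hypothesis with sample error below $\epsilon/2$. If $T\ge Cd/(\gamma\epsilon)^2$ for a suitable constant $C$, then with probability $0.99$ every hypothesis so obtained has true error at most $\epsilon$.*

**Proof.** Let $\kappa(t)$ be $1-t$ clipped to $[0,1]$. Start with $F=0$. While $\mu=\kappa(fF)$ has average at least $\epsilon/2$, add $\gamma h$ to $F$.

The function $\Phi(s)=\int_s^\infty\kappa$ is nonnegative and has a 1-Lipschitz derivative, and $\Phi(0)=1/2$. Each step therefore lowers $\langle\Phi(fF)\rangle$ by at least $\gamma^2/2$, and there are at most $\gamma^{-2}$ steps. Every point misclassified by $\operatorname{sgn}F$ has $\mu=1$, which gives the bound on the sample error. There are $2^{O(d/\gamma^2)}$ possible outputs, so the last claim follows from Hoeffding's inequality and a union bound. Q.E.D.

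The next lemma supplies a weak hypothesis when the hidden sums are bounded everywhere and have a margin on a small part of the sample. It adapts the rational approximation of Newman (1964), as used by Beigel, Reingold, and Spielman (1995) and Klivans et al. (2004).

**Lemma 2.** *For each $k$ and each integer $u\ge2$ there is a degree $\Delta=O(k^2u\log2k)$ with the following property. Let $\mu$ be a measure of total mass at most 1 on a finite set, and let $q_1,\dots,q_k$ map that set into $[-1,1]\setminus\{0\}$. Suppose that the points where all $|q_j|\ge2^{-u}$ have mass at least $2^{-ku^2}$. Then for every $g$ there is a polynomial $F$ of degree at most $\Delta$, with $|F|\le1$ on $[-1,1]^k$, such that*

$$\int g(\operatorname{sgn}q)\,F(q)\,d\mu\ \ge\ 2^{-2u\Delta}.$$

**Proof.** Put $m=\lceil\log_9(8k)\rceil$, $J=3ku$, $d=m(J+1)$, and $\Delta=4dk$. Let

$$U(t)=\prod_{i=0}^{J}(2^{-i}+t)^{2m}.$$

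This polynomial has degree $2d$, and $0\le U\le25^m$ on $[-1,1]$. If $2^{-J}\le t\le1$, then $t$ is within a factor of 2 of some $2^{-i}$, so $U(-t)\le9^{-m}U(t)$. For $s\in\{\pm1\}^k$ define

$$F_s=\prod_jq_j^{2d}\,U(s_jq_j),\qquad G=\sum_sF_s,\qquad F^*=\sum_sg(s)F_s.$$

Then $|F^*|\le G\le50^{mk}$. We have three estimates.

1. If all $|q_j|\ge2^{-J}$, then $F_{\operatorname{sgn}q}\ge(1+9^{-m})^{-k}G\ge\frac78G$. Hence $g(\operatorname{sgn}q)F^*\ge\frac34G$.
2. If all $|q_j|\ge2^{-u}$, then also $G\ge2^{-u\Delta}$.
3. If some $|q_j|<2^{-J}$, then $G\le2^{-6dku}50^{mk}\le\frac14\,2^{-u\Delta-ku^2}$. Here we used $dku\ge3mk^2u^2$.

Thus $\int g(\operatorname{sgn}q)F^*d\mu\ge\frac12\,2^{-u\Delta-ku^2}$. Take $F=F^*/50^{mk}$, and note that $ku^2+1+6mk\le u\Delta$. Q.E.D.

## 3 Learning under Mirror Symmetry

Write $r=|x|$ for the vector of magnitudes of $x$, and put $r_0=1$. Throughout this section,

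$$\ell=\lceil2\alpha\ln(4k/\epsilon)\rceil,\qquad L=\log_2(2na).$$

Consider one hidden unit, $p(x)=w_0+\sum_i\operatorname{sgn}(x_i)\,w_ir_i$, and fix $r$. Choose $\ell$ of the numbers $w_ir_i$ greedily, each as far as possible from the signed sums of its predecessors. Such greedy choices are familiar from inverse Littlewood–Offord theory (Tao and Vu 2009). Let the last distance be about $2^e$.

Mirror symmetry makes it unlikely that $|p(x)|$ is much smaller than $2^e$. On the other hand, up to an error $O(n2^e)$, the value $p(x)$ is an integer combination of only $\ell$ numbers. We can shrink those numbers without changing any sign, and this gives the unit a margin. Diakonikolas and Servedio (2013) earlier changed the weights of a threshold function to gain anticoncentration under the uniform distribution. For that distribution De et al. (2014) found approximators of quasipolynomial weight.

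The main difficulty here is that the construction depends jointly on the unknown $w$ and on $r$, which may be different in every example. We will restrict $r$ to a region where the greedy choices are constant. On that region we will express the shrunken unit as a linear combination of features that the learner can compute.

We begin with our only use of symmetry. Define

$$\operatorname{sep}_p(r)=\max_{H\subseteq[n],\,|H|=\ell}\ \ \min_{0\ne\nu\in\{0,\pm1\}^H}\Big|\sum_{h\in H}\nu_hw_hr_h\Big|,$$

with value 0 if $\ell>n$. Call $x$ *typical* if $|p_j(x)|\ge\operatorname{sep}_{p_j}(|x|)$ for every $j$.

**Lemma 3.** *If $D$ is $\alpha$-mirror symmetric, then conditional on any value of $|x|$, the probability that $x$ is atypical is at most $\epsilon/4$.*

**Proof.** Fix $r$ and a unit $p$ with $s=\operatorname{sep}_p(r)>0$, attained at $H$. Then $r_h\neq0$ for $h\in H$. Condition also on the coordinates outside $H$. There remain $2^\ell$ points, and their values of $p$ differ pairwise by at least $2s$. So at most one of them, $x^*$, has $|p|<s$.

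A point that differs from $x^*$ in $t$ signs has probability at least $\alpha^{-t}D(x^*)$. The conditional probability of $x^*$ is therefore at most $(1+1/\alpha)^{-\ell}\le\epsilon/4k$. Now sum over the units. Q.E.D.

### 3.1 Tests

Fix $H\subseteq[n]$ with $|H|<\ell$, and let $H_0=H\cup\{0\}$. For $v\in\mathbb R^{n+1}$ put

$$\operatorname{dist}_i(v,H,r)=\min_{\nu\in\{0,\pm1\}^H}\Big|v_ir_i-\sum_{h\in H}\nu_hv_hr_h\Big|.$$

A *guess* is a rational vector $y\in[-2^b,2^b]^{H_0}$. A *scale* is an integer $e$ with $-2\le e\le a+b$. Given a guess, we will describe each weight by a residue modulo a small prime.

For $r_i\ne0$ let $\omega=\omega(e,r_i)=2^{e-\lceil\log_2r_i\rceil}$, so that $2^{e-1}<\omega r_i\le2^e$. Let $Z(i,e,r)$ be the set of integers $z$ for which some $\nu\in\{0,\pm1\}^H$ satisfies

$$\Big|z\,\omega\,r_i-\sum_{h\in H}\nu_hy_hr_h\Big|\le2^{e+1}.$$

The lexicographically first such $\nu$ is the *witness* of $z$. Each $\nu$ admits at most eight integers $z$, so $|Z|<3^{\ell+1}$.

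Let $v\in[-2^b,2^b]^{n+1}$ extend $y$, and write $z^*=\lfloor v_i/\omega\rfloor$. Members of $Z\cup\{z^*\}$ differ by at most $2^B$, where $B=a+b+\lceil\log_2n\rceil+6$. So each nonzero difference has at most $B$ prime factors. If $\Pi$ consists of the first $9^{\ell+1}B$ primes, then reduction modulo some $\pi\in\Pi$ is injective on $Z\cup\{z^*\}$.

A *test* of index $i$ and scale $e$ is specified by a possible value $\omega$ of $\omega(e,\cdot)$, a prime $\pi\in\Pi$, and a residue $t$ modulo $\pi$. It defines the set

$$V=\{r:\ r_i\ne0,\ \ \omega(e,r_i)=\omega,\ \text{ no }z\in Z(i,e,r)\text{ has }z\equiv t \pmod\pi\}.$$

The number of tests is $\Lambda=2^{O(\ell+L)}$, and membership in each is computable from $H$ and $y$. Call a test *true for $v$* if $t\equiv\lfloor v_i/\omega\rfloor\pmod\pi$.

For each test $V$ and each $h\in H$ we also define a function $\varphi_{V,h}(r)$. Suppose that $r_i\ne0$, that $\omega(e,r_i)=\omega$, that $\pi$ is the first prime of $\Pi$ injective on $Z(i,e,r)$, and that some $z\in Z(i,e,r)$ has residue $t$. Then $\varphi_{V,h}(r)$ is entry $h$ of the witness of that $z$. Otherwise it is 0.

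**Lemma 4.** *(a) If $r$ lies in a true test of index $i$ and scale $e$, then $\operatorname{dist}_i(v,H,r)>2^e$.*

*(b) Suppose that $r$ lies in no true test of scale $e$. Let $\nu^i_h(r)$ be the sum of $\varphi_{V,h}(r)$ over the true tests of index $i$ and scale $e$. Then for every $i$ we have $\nu^i(r)\in\{0,\pm1\}^H$ and*

$$\Big|v_ir_i-\sum_{h\in H}\nu^i_h(r)\,v_hr_h\Big|\le3\cdot2^e.\tag{3.1}$$

**Proof.** For $r_i\ne0$ we have $|z^*\omega r_i-v_ir_i|<2^e$. In (a) we have $z^*\notin Z$, and the claim follows by the triangle inequality.

Part (b) is trivial if $r_i=0$. Otherwise $z^*\in Z$, since if not, a prime injective on $Z\cup\{z^*\}$ would give a true test containing $r$. The sum defining $\nu^i(r)$ is then the witness of $z^*$, and the triangle inequality gives (3.1). Q.E.D.

### 3.2 Shrinking

The next step is a replacement of large numbers by small ones, in the spirit of Frank and Tardos (1987). Let $m=|H_0|$, $K=3n+1$, and $\mathcal C=\{-n,\dots,n\}^{H_0}$. Write $[t]$ for $t$ clipped to $[-K,K]$.

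A *rule* is a list of $m$ linearly independent vectors $c\in\mathcal C$, each marked "keep" or "cap." It sends $\zeta\in\mathbb R^{H_0}$ to the vector $\zeta'$ that satisfies $c\cdot\zeta'=c\cdot\zeta$ for the kept vectors and $c\cdot\zeta'=K$ for the capped ones. This is an affine map, and there are $2^{O(\ell^2L)}$ rules. A rule is *valid at $\zeta$* if

$$[c\cdot\zeta']=[c\cdot\zeta]\ \text{ for all }c\in\mathcal C,\qquad\text{and}\qquad\|\zeta'\|_\infty\le(mn)^mK.$$

**Lemma 5.** *At every $\zeta$ some rule is valid.*

**Proof.** Consider the polyhedron of all $\zeta'$ such that $c\cdot\zeta'=c\cdot\zeta$ whenever $|c\cdot\zeta|<K$, and $c\cdot\zeta'\ge K$ whenever $c\cdot\zeta\ge K$. Since $\mathcal C=-\mathcal C$, all its points satisfy the first condition of validity. It contains $\zeta$. It contains no line, because $\mathcal C$ contains the signed unit vectors. So it has a vertex. Any $m$ independent tight constraints at that vertex form a rule, and Cramer's rule gives the bound on $\|\zeta'\|_\infty$. Q.E.D.

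The validity of a given rule is determined by the signs of the affine forms $c\cdot\zeta\pm K$, $c\cdot\zeta'\pm K$, $c\cdot(\zeta-\zeta')$, and $\zeta'_h\pm(mn)^mK$. We call these its *validity forms*.

### 3.3 Guessing

The true weights have too many bits to be guessed. However, we need only weights that behave like them on the sample. For a given $H$, consider the following affine forms in $v$, for all scales $e$ and all magnitudes $r$ occurring in $S$:

- $v_i\pm2^b$, for $0\le i\le n$;
- $v_ir_i-\sum_{h\in H}\nu_hv_hr_h-t2^e$, for $i\in[n]$, $\nu\in\{0,\pm1\}^H$, and $t\in\{\pm1,\pm3\}$;
- the validity forms of all rules, at $\zeta=2^{-e}(v_hr_h)_{h\in H_0}$.

There are at most $M=T\,2^{O(\ell^2L)}$ forms. Call $v$ a *proxy* for $w$ if each form has the same sign (negative, zero, or positive) at $v$ as at $w$.

**Lemma 6.** *In time $M^{O(\ell)}$ we can list guesses, each of $\mathrm{poly}(\ell,n,a)$ bits, so that every $w\in[-2^b,2^b]^{n+1}$ has a proxy extending a listed guess.*

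**Proof.** Each form involves at most one variable outside $H_0$. If it involves such a variable $v_i$, write it as a multiple of $v_i-\beta(v|_{H_0})$. In $\mathbb R^{H_0}$, take the forms that have no outside variable, together with all differences $\beta-\beta'$ belonging to a common $i$.

These forms have $M^{O(m)}$ sign patterns. We enumerate the patterns by adding one form at a time and solving linear programs. Each pattern contains a rational point whose length is polynomial in $m$ and the lengths of the coefficients, regardless of the number of forms (Schrijver 1986, chap. 10). List one such point for each pattern inside the box.

Given $w$, let $y$ be the listed point with the pattern of $w|_{H_0}$. For each $i\notin H_0$, the numbers $\beta(y)$ are in the same order as the numbers $\beta(w|_{H_0})$, including ties. Choose $v_i$ to occupy the same position among the former as $w_i$ does among the latter. Q.E.D.

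A *record* is a triple $(H,y,e)$ consisting of a set, a guess, and a scale. Given a record and any $r$, take the first rule that is valid at $2^{-e}(y_hr_h)_{h\in H_0}$, and write this rule as

$$\zeta'=\zeta+A(r)\zeta+\lambda(r).$$

The *features* of the record are $1,x_1,\dots,x_n$ and all products $\psi\chi$, where

- $\psi$ is $1$ or $\operatorname{sgn}(x_i)\,\varphi_{V,h}(r)$, for a test $V$ of index $i$;
- $\chi$ is $A_{hh'}(r)\,r_{h'}$ or $\lambda_h(r)$, for $h,h'\in H_0$.

There are $2^{O(\ell+L)}$ features. Each has rational values of $\mathrm{poly}(\ell,n,a)$ bits, computable in time $2^{O(\ell^2L)}$.

### 3.4 The algorithm

Let $Q=2^{O(\ell L)}$ be an upper bound for $(mn)^{m+1}K+3n$ over all $m\le\min(\ell,n+1)$. Let $\tau=(\epsilon/8)(2\Lambda)^{-k\ell}$. Choose an integer $u=\Theta(\ell L)$ large enough that

$$2^u\ge12Q\qquad\text{and}\qquad\tau\ge2^{-ku^2}.$$

Let $\Delta$ be as in Lemma 2, and put $\Gamma=u\Delta=O(k^2\log(2k)\,\ell^2L^2)$.

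For a weighting $\mu$ and a set $R$ of magnitude vectors, define

$$\operatorname{score}(R)=\big\langle(\mu(x)-\epsilon/4)\,\mathbf 1[\,|x|\in R\,]\big\rangle.$$

The subtracted term allows for the atypical points. Say that $R$ is *occupied* if it contains $|x|$ for some $x\in S$.

We draw $T=2^{C\Gamma}$ examples, for a large constant $C$, and apply Lemma 1 with $\gamma=2^{-2\Gamma}$. Given a weighting $\mu$, we run the following procedure with every possible sequence of choices, and return the output $h$ with the largest $\langle\mu fh\rangle$.

1. Let $R$ be the set of all magnitude vectors. For each $j=1,\dots,k$, set $H=\emptyset$ and carry out steps 2 through 4 until a record is made. Then go to step 5.

2. Choose a guess $y$ from the list of Lemma 6 for $H$. This determines the tests.

3. Let $\sigma=\operatorname{score}(R)$. While some test $V$ has $R\cap V$ occupied and $\operatorname{score}(R\cap V)<\sigma/(2\Lambda)$, replace $R$ by $R\setminus V$.

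4. Choose one of the following.
   - (a) Make the record $(H,y,-2)$.
   - (b) Choose a test $V$ of index $i\notin H$ and scale $e<a+b$, and replace $R$ by $R\cap V$. If $|H|=\ell-1$, make the record $(H,y,e+1)$. Otherwise add $i$ to $H$ and return to step 2.

5. Consider polynomials $F$ of degree at most $\Delta$ in the features of the $k$ records. By linear programming, maximize $\langle\mu fF\,\mathbf 1[|x|\in R]\rangle$ subject to $|F(x)|\le1$ at all $x\in S$ with $|x|\in R$. Take a basic optimal solution.

6. Output the function $h$ that equals $F$ clipped to $[-1,1]$ when $|x|\in R$, and equals 0 elsewhere.

Step 3 is a combinatorial analogue of outlier removal (Dunagan and Vempala 2004). It ensures that the largest scale still present is present on a region of substantial score.

**Theorem 1.** *Given $n,a,k,\alpha,\epsilon$, and $\delta$, nets with $k$ hidden units on $X$ can be learned from examples, to error $\epsilon$ with confidence $1-\delta$, under every $\alpha$-mirror symmetric distribution. The time is*

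$$\exp\!\big(O(k^3\log(2k)\,\ell^4L^2)\big)\cdot\log^2(2/\delta).$$

**Proof.** *The sample.* A region $R$ is described by the guesses and tests used in at most $k\ell$ passes through steps 2 to 4. The program in step 5 has $2^{O(\Gamma)}$ variables, and the length of a basic solution does not depend on the number of constraints. Hence $R$ and $h$ have descriptions of $2^{O(\Gamma)}$ bits, with a constant independent of $C$.

For every fixed $R$, Lemma 3 shows that

$$\xi_R(x)=\big(\mathbf 1[x\text{ is atypical}]-\epsilon/4\big)\,\mathbf 1[\,|x|\in R\,]$$

has expectation at most 0. Since $\tau\ge2^{-\Gamma}$, Hoeffding's inequality and a union bound show that, for large $C$, with probability $0.99$ we have

$$\langle\xi_R\rangle\le\tau\quad\text{for all regions with such descriptions.}\tag{3.2}$$

Assume (3.2), and fix a weighting $\mu$. We exhibit choices that give $\langle\mu fh\rangle\ge\gamma$.

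*The choices.* Let $p=p_j$ have weights $w$. In step 2, choose a guess that extends to a proxy $v$ for $w$. In step 4, consider the tests $V$ that are true for $v$ and have $R\cap V$ occupied. If there are none, take (a). Otherwise take (b), with such a test of the largest scale $e$.

Because $v$ is a proxy, the inequalities of Lemma 4 hold with $w$ in place of $v$ at every magnitude in the sample. Thus after choice (b), every sample magnitude $r\in R$ satisfies

$$\operatorname{dist}_i(w,H,r)>2^e.\tag{3.3}$$

This implies $i\notin H$ and $e<a+b$, so the choice is permitted. No such $r$ lies in a true test of scale $e+1$, and therefore

$$\operatorname{dist}_{i'}(w,H,r)\le6\cdot2^e\quad\text{for all }i'.\tag{3.4}$$

These facts persist as $R$ shrinks. Likewise, under either choice, no sample magnitude in $R$ lies in a true test of the recorded scale.

*The typical points have enough weight.* The score starts at $\epsilon/4$ or more. Step 3 removes each test at most once, so it leaves a score of at least $\sigma/2$. After step 3, every occupied $R\cap V$ has score at least $\sigma/(2\Lambda)$. So each pass divides the score by at most $2\Lambda$, and the final score is at least $2\tau$. Since $\mu\le1$, equation (3.2) gives

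$$\big\langle\mu\,\mathbf 1[x\text{ is typical},\ |x|\in R]\big\rangle\ \ge\ \operatorname{score}(R)-\langle\xi_R\rangle\ \ge\ \tau.\tag{3.5}$$

From now on, $x$ is a sample point with $r=|x|$ in the final region, and $(H,y,e)$ is the record for $p$.

*Typical points have $|p(x)|\ge2^e/12$.* If the record came from (a), this holds because $p(x)$ is a nonzero integer and $e=-2$.

Otherwise we chose distinct indices $i_1,\dots,i_\ell$ at scales $e_1,\dots,e_\ell$, and $e=e_\ell+1$. Let $I_t=\{i_1,\dots,i_t\}$. Distances cannot increase as the set grows, so (3.3) and (3.4) give, for every $t\le\ell$,

$$2^{e_\ell}<\operatorname{dist}_{i_\ell}(w,I_{\ell-1},r)\le\operatorname{dist}_{i_\ell}(w,I_{t-1},r)\le6\cdot2^{e_t}.$$

Take a nonzero $\nu\in\{0,\pm1\}^{I_\ell}$ whose last nonzero entry is at $i_t$. By (3.3),

$$\Big|\sum_h\nu_hw_hr_h\Big|>2^{e_t}>2^e/12.$$

Hence $\operatorname{sep}_p(r)\ge2^e/12$, which proves the claim.

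*The shrunken unit.* Let $\nu^i(r)$ be given by Lemma 4(b), at the recorded scale and for the proxy used when the record was made. Define

$$c_0=1,\qquad c_h=\sum_i\operatorname{sgn}(x_i)\,\nu^i_h(r)\quad(h\in H),\qquad\zeta=2^{-e}(w_hr_h)_{h\in H_0}.$$

Then $c\in\mathcal C$, and (3.1) for $w$ gives

$$2^{-e}p(x)=c\cdot\zeta+\theta,\qquad|\theta|\le3n=K-1.$$

By the definition of a proxy, the rule selected from $y$ is also valid at $\zeta$. Let $\zeta'$ be its output, and put

$$q(x)=c\cdot\zeta'+\theta=2^{-e}p(x)+c\cdot\big(A(r)\zeta+\lambda(r)\big).$$

The last expression is a linear combination of the features of the record, with coefficients that do not depend on $x$. The first expression shows that $|q(x)|\le Q$.

If $|c\cdot\zeta|<K$, then $c\cdot\zeta'=c\cdot\zeta$, and so $q(x)=2^{-e}p(x)$. If $c\cdot\zeta\ge K$, then $c\cdot\zeta'\ge K$, so $p(x)>0$ and $q(x)\ge1$. The case $c\cdot\zeta\le-K$ is symmetric. Thus $q$ has the sign of $p$ at all sample points of the region, and $|q|\ge1/12$ at the typical ones.

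*Conclusion.* Apply Lemma 2 to $q_1/Q,\dots,q_k/Q$, with the measure $\mu/T$ on the sample points of the region. Its hypothesis follows from (3.5) and the choice of $u$. The resulting polynomial is feasible in step 5 and has value at least $2^{-2\Gamma}=\gamma$. By Lemma 1, the algorithm reaches error $\epsilon$ with probability at least $0.98$.

Each pass offers $M^{O(\ell)}(\Lambda+1)=2^{O(\ell\Gamma)}$ choices, and there are at most $k\ell$ passes. The total time is therefore $2^{O(k\ell^2\Gamma)}$, as claimed. For confidence $1-\delta$, make $O(\log(2/\delta))$ runs with accuracy $\epsilon/2$, abandoning any run in which a step fails to reach $\gamma$, and select the best hypothesis on fresh examples. Q.E.D.

The proof used only the conclusion of Lemma 3. On $\{\pm1\}^n$ there is a single magnitude vector, so that conclusion is stable under small perturbations. After doubling $\ell$, the theorem holds for every distribution on the cube within total variation distance $\epsilon/8$ of an $\alpha$-mirror symmetric distribution on the cube.

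## 4 On the Robustness of Inversion Symmetry

Let $D^-$ be the distribution of $-x$ for $x\sim D$. Call $D$ *$\eta$-nearly symmetric* if the total variation distance between $D$ and $D^-$ is at most $\eta$. All examples are still labeled correctly. An algorithm *with advice* receives a string of polynomial length that depends on $n$, $a$, and $\epsilon$, but not on the target or the distribution.

We want to convert an arbitrary problem into a nearly symmetric one. The obvious attempt is to add the inverted examples and label them negative. This fails exactly for the examples that violate every half space, because their inversions are positive. We cannot recognize those examples.

Instead we multiply together several independent problems, and use each later factor to correct the earlier ones. This requires knowing the solutions of the earlier problems, but never that of the last problem involved. A counting argument then shows that a short list of solved problems is enough to attack all others. The proof uses the hybrid argument of Goldwasser and Micali (1984), and the counting resembles the tournament argument of Ko (1983).

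**Theorem 2.** *Fix $k\ge2$ and $\eta>0$. For algorithms with advice, the following are equivalent.*

*(i) Intersections of $k$ open half spaces through the origin can be learned to error $1/10$, with confidence $9/10$, in time $\mathrm{poly}(n,a)$, under every $\eta$-nearly symmetric distribution on $X$.*

*(ii) Intersections of $k$ arbitrary half spaces can be PAC learned in time $\mathrm{poly}(n,a,1/\epsilon,\log(1/\delta))$ under every distribution on $X$.*

**Proof.** Clearly (ii) implies (i). Let $\mathcal A$ be an algorithm for (i). We may assume that $\mathcal A$ and its hypotheses obey a polynomial time bound on all inputs.

*Instances.* The *type* of a point under $k$ linear forms, none of which vanishes there, is its vector of signs. Write $\oplus$ and $\ominus$ for the all positive and all negative types, and call these two types *diagonal*.

An *instance* consists of two lists $P$ and $N$, each of $M$ points of the form $(1,x)\otimes(1,x)$ with $x\in X$, together with the types of these points under some $k$ linear forms. We require that:

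- every point of $P$ has type $\oplus$;
- no point of $N$ has type $\oplus$;
- at most half of $N$ has type $\ominus$.

The length $M$ will be chosen below.

Any lists of $M$ positive and $M$ negative examples of an intersection can be completed to an instance. Indeed, the tuples $(p_1,p_2,p_3,\dots,p_k)$ and $(p_1,p_1p_2,p_3,\dots,p_k)$ are both linear in $(1,x)\otimes(1,x)$, and they define the same positive region. No point has type $\ominus$ under both. So one of the two tuples meets the last requirement.

*A nearly symmetric product.* Fix a constant $c\ge2$ with $2^{-c}\le\eta$. Given instances $(P_j,N_j)$ for $1\le j\le c$, we form points $x=x_1\otimes\dots\otimes x_c$. The tensor products of corresponding linear forms give $k$ linear forms in $x$. Under them, the type of $x$ is the coordinatewise product of the types of its factors. Our target is the intersection of these $k$ half spaces through the origin.

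To generate a labeled example, choose one of four modes uniformly, and draw the factors in order. Each draw is uniform from the indicated list. The *running type* is the product of the types drawn so far, and is initially $\oplus$.

1. Draw every $x_j$ from $P_j$. Output $x$, labeled positive.
2. Draw every $x_j$ from $P_j$. Output $-x$, labeled negative.
3. For $j<c$, draw $x_j$ from $N_j$ if the running type is diagonal, and from $P_j$ otherwise. Draw $x_c$ from $N_c$ if the running type is $\oplus$, and from $P_c$ otherwise. Output $x$, labeled negative.
4. Draw the first $c-1$ factors as in mode 3. Draw $x_c$ from $N_c$ if the running type is $\ominus$, and from $P_c$ otherwise. Output $-x$, labeled negative.

In mode 3 the type of $x$ is never $\oplus$, and in mode 4 it is never $\ominus$. So all labels agree with the target.

In modes 3 and 4, the running type is still diagonal after $c-1$ draws only if each of those draws had type $\ominus$. This has probability at most $2^{1-c}$. Outside this event, the two modes generate $x$ in the same way. Modes 1 and 2 are exact inversions of each other. The distribution of the output point is therefore within $2^{-c}\le\eta$ of its inversion, and $\mathcal A$ applies. Its dimension and precision are polynomial, so $\mathcal A$ uses $s=\mathrm{poly}(n,a)$ examples.

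*Some instance is exposed.* Let $E_j$ be the same process, except that the factors after the $j$th are always drawn from their lists $P$. Let $e_j$ be the probability that $\mathcal A$, trained on $s$ examples from $E_j$, errs on one further example from $E_j$. Then $e_c\le1/5$. In $E_0$, modes 1 and 3 give identically distributed points with opposite labels, so $e_0\ge1/4$. Hence for some $j$,

$$e_{j-1}-e_j\ge\frac1{20c}.$$

We say that position $j$ is then *exposed*.

Suppose that $j$ is exposed. Change the $s+1$ examples from $E_{j-1}$ to $E_j$ one at a time. One of these changes lowers the probability of error by at least

$$\gamma_0=\frac1{20c(s+1)}.$$

That change affects only the $j$th factor of one example, and only when the mode and the earlier factors call for $N_j$. In that case the factor comes from $P_j$ before the change and from $N_j$ after it.

Put a variable point $\xi$ in this place, ignoring $\xi$ if $N_j$ is not called for. Draw all other randomness, and let $t(\xi)\in\{0,1\}$ indicate that $\mathcal A$ errs. The *gap* of $t$ is its mean on $P_j$ minus its mean on $N_j$. The expected gap is at least $\gamma_0$. So with probability at least $\gamma_0/2$, the gap is at least $\gamma_0/2$.

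We need two further facts about $t$.

- It can be generated without knowing the types in instance $j$. In both $E_{j-1}$ and $E_j$, the later factors ignore the type of $x_j$.
- It is described by the factors of $s+1$ examples, their modes, the position of $\xi$, and the coins of $\mathcal A$. This takes $d=\mathrm{poly}(n,a)$ bits, regardless of $M$.

*The advice.* A *frame* consists of a position $j$ and instances for the other $c-1$ positions. It *covers* an instance if inserting that instance leaves position $j$ exposed.

Let $\mathcal J$ be any nonempty set of instances. Every tuple in $\mathcal J^c$ has an exposed position, so some position is exposed in at least a fraction $1/c$ of the tuples. By averaging over the other positions, some frame covers at least a fraction $1/c$ of $\mathcal J$.

Remove the covered instances and repeat. There are $2^{\mathrm{poly}(M,n,a)}$ instances, so $\mathrm{poly}(M,n,a)$ frames cover them all. Our advice consists of these frames and the advice of $\mathcal A$.

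Given lists $P$ and $N$ without their types, we try every frame and each of the $s+1$ changes. We generate polynomially many functions $t$ for each, and compute their gaps. Except with exponentially small probability, we find a gap of at least $\gamma_0/2$.

*Boosting.* Apply Lemma 1 with $\gamma=\gamma_0\epsilon/16$. The required $T$ is polynomial and does not depend on $M$. Set $M=\lceil16T/\gamma_0\rceil$.

Given a weighting $\mu$, let $m_+$ and $m_-$ be the contributions of the positive and negative examples to $m=\langle\mu\rangle\ge\epsilon/2$. If $|m_+-m_-|\ge\gamma_0m/8$, then a constant hypothesis achieves $\gamma$.

Otherwise, approximate the two normalized class distributions by lists of length $M$, each within total variation distance $\gamma_0/16$. Find $t$ as above. Its gap between the two class distributions is at least $3\gamma_0/8$. Therefore $h(x)=2t\big((1,x)\otimes(1,x)\big)-1$ satisfies

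$$\langle\mu fh\rangle\ \ge\ \frac m2\cdot\frac{3\gamma_0}4-|m_+-m_-|\ \ge\ \frac{\gamma_0m}4\ \ge\ \gamma.$$

Lemma 1, followed by repetition and validation as in Theorem 1, gives (ii). Q.E.D.

## 5 Concluding Remarks

The two symmetries behave quite differently. Inversion symmetry gives a polynomial time algorithm for two units of zero threshold. Adding a third unit brings back the distribution independent problem, and so, up to advice, does any fixed amount of unpaired probability. Mirror symmetry, even when it holds only up to a large constant factor, gives a quasipolynomial algorithm for polylogarithmically many units with arbitrary thresholds.

We have not reached polynomial time in Theorem 1, and doing so would settle another open problem. Take two half spaces on the cube with polynomially bounded integer weights, under an arbitrary distribution. Repeat each input bit polynomially many times, and flip each copy with probability $1/3$. The result is 2-mirror symmetric. By Hoeffding's inequality, two half spaces in the copies reproduce the label except with exponentially small probability. A polynomial bound for $k=\alpha=2$ would therefore replace the $n^{O(\log n)}$ bound of Klivans et al. (2004) by a polynomial. This argument does not apply to $\alpha=1$, where polynomial time may be easier to attain.

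It would also be useful to remove the advice from Theorem 2.
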